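# A Short Proof of the Series Condition for Derivative-Free Trust Region and Direct Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang and Zhang showed that the divergence of a series built from step-size update factors forces the gradients of an adaptive descent method to vanish along a subsequence. Their theorem assumes that the objective is smooth and bounded below, the step sizes tend to zero, and good iterations with small step sizes expand the step size and yield a decrease proportional to the step size times the gradient norm. We prove the same theorem by telescoping one inequality between consecutive iterations. The key observation is that the optimality gap divided by the step size, plus a constant, is a multiplier for Kummer's convergence test. The proof needs neither a cumulative lower bound on the step sizes nor a decomposition of the iterations into runs.

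**Keywords:** Derivative-free optimization, Trust region, Direct search, Series condition, Kummer's test

## 1 Introduction

Let $f:\mathbb{R}^n\to\mathbb{R}$ be smooth and bounded below, and consider the problem

$$\min_{x\in\mathbb{R}^n} f(x). \tag{1.1}$$

Derivative-free trust-region methods [3] and direct-search methods based on sufficient decrease [8] both tackle (1.1) with an adaptive step size. In their simplest forms, each iteration multiplies the step size by either $\gamma\ge 1$ or $\theta\in(0,1)$.

Huang and Zhang [7] analyze the two classes together. They label iteration $k$ as good ($y_k=1$) or bad ($y_k=0$) according to the quality of its model or direction set, and they introduce the series

$$H \;=\; \sum_{k=0}^{\infty} h_k, \qquad h_k \;=\; \prod_{\ell=0}^{k-1}\gamma^{y_\ell}\theta^{1-y_\ell}. \tag{1.2}$$

Their main result [7, Theorem 2.1] concerns descent methods whose step sizes tend to zero and whose good iterations succeed in the sense of Assumption 2.1 below. It states that $H=\infty$ implies $\liminf_k\|\nabla f(x_k)\|=0$.

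The proof in [7], the only one that we know, rests on two estimates spanning many iterations. One bounds the step sizes from below by products of update factors. The other compares the bad terms of $H$ with the good ones by summing a geometric series over each run of bad iterations. Can both estimates be avoided?

We show that they can. It suffices to follow, over a single iteration, the ratio

$$r_k \;=\; \frac{f(x_k)-\inf f}{\alpha_k}, \tag{1.3}$$

where $\alpha_k$ is the step size. If the gradients stay away from zero, then $h_k(r_k+c)$, for a suitable $c>0$, eventually drops by a fixed multiple of $h_k$ at every iteration, good or bad. As this quantity is positive, $H$ is finite.

Two earlier ideas lie behind the argument. Telescoping a positive series against a sequence of multipliers is Kummer's test [9, 12]. Adding a step-size term to the objective value is the Lyapunov technique of stochastic trust-region analysis [1, 2]. Our contribution is the multiplier $r_k+c$, which reduces the theorem to a one-step calculation.

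Section 2 states and proves the theorem and is self-contained. Section 3 checks its assumptions for the two methods treated in [7]. Section 4 compares the proof with earlier arguments, and Section 5 concludes.

## 2 Series-based convergence theory

This section recalls the setting of [7, Section 2.1] and then gives the new proof.

### 2.1 Framework and assumptions

**Algorithm 2.1** General framework with adaptive step sizes

Take $x_0\in\mathbb{R}^n$, $\alpha_0>0$, and $0<\theta<1\le\gamma$. For $k=0,1,2,\ldots$, repeat the following steps.

1. Compute a trial step $s_k$ from a local model $m_k$.
2. Let $x_{k+1}=x_k+s_k$ if a sufficient decrease condition holds, and $x_{k+1}=x_k$ if not.
3. Let $\alpha_{k+1}=\gamma\alpha_k$ if a quality condition holds, and $\alpha_{k+1}=\theta\alpha_k$ if not.

As in [7], the two conditions are left abstract, with the understanding that a step giving sufficient decrease does not increase $f$ (see Remark 4.1). Hence every iteration satisfies

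$$f(x_{k+1})\le f(x_k) \qquad\text{and}\qquad \alpha_{k+1}\ge\theta\alpha_k. \tag{2.1}$$

Each iteration carries a label $y_k\in\{0,1\}$, and $h_k$ and $H$ are given by (1.2), with $h_0=1$. The assumptions are those of [7].

**Assumption 2.1.** *There is a constant $\zeta>0$ with the following property. For each $\varepsilon>0$, there is an $\bar\alpha>0$ such that, whenever $y_k=1$, $\|\nabla f(x_k)\|\ge\varepsilon$, and $\alpha_k\le\bar\alpha$, both conditions in Algorithm 2.1 hold, and*

$$\alpha_{k+1}=\gamma\alpha_k, \qquad f(x_k)-f(x_{k+1})\;\ge\;\zeta\|\nabla f(x_k)\|\alpha_k.$$

**Assumption 2.2.** *The step sizes $\alpha_k$ tend to zero.*

**Assumption 2.3.** *The function $f$ is bounded below and differentiable, and $\nabla f$ is $L$-Lipschitz on $\mathbb{R}^n$ for some $L>0$.*

### 2.2 Convergence analysis based on one inequality

**Theorem 2.1** ([7, Theorem 2.1])**.** *Let Algorithm 2.1 satisfy Assumptions 2.1, 2.2, and 2.3. If $H=\infty$, then*

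$$\liminf_{k\to\infty}\|\nabla f(x_k)\|\;=\;0.$$

**Proof.** Suppose that the conclusion fails. Then there are $\varepsilon>0$ and $K$ such that $\|\nabla f(x_k)\|\ge\varepsilon$ and $\alpha_k\le\bar\alpha$ for all $k\ge K$, where $\bar\alpha$ corresponds to $\varepsilon$ in Assumption 2.1. Set

$$r_k=\frac{f(x_k)-\inf f}{\alpha_k}\;\ge\;0, \qquad c=\frac{\zeta\varepsilon}{\gamma-\theta}\;>\;0.$$

For $k\ge K$, we have

$$
\begin{aligned}
\gamma\, r_{k+1} &\;\le\; r_k-\zeta\varepsilon &&\text{if } y_k=1, \text{ by Assumption 2.1},\\
\theta\, r_{k+1} &\;\le\; r_k &&\text{if } y_k=0, \text{ by (2.1)}.
\end{aligned}
$$

Adding $\gamma c$ to the first line and $\theta c$ to the second gives, in both cases,

$$\frac{h_{k+1}}{h_k}\,(r_{k+1}+c)\;\le\; r_k+\theta c.$$

Equivalently,

$$(1-\theta)c\,h_k\;\le\; h_k(r_k+c)-h_{k+1}(r_{k+1}+c). \tag{2.2}$$

The right-hand side telescopes, so $(1-\theta)c\sum_{k=K}^{N}h_k\le h_K(r_K+c)$ for all $N\ge K$. This contradicts $H=\infty$. □

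The proof concerns one sequence of iterates and does not depend on how the models are generated. It therefore applies to each realization of the randomized framework in [7, Section 2.2] that satisfies the assumptions.

## 3 Derivative-free trust region and direct search

For completeness, we derive the two specializations of Theorem 2.1 given in [7]. This section plays no role in the proof above. Its estimates are standard [3, 5, 8], and we claim no novelty for them. One lemma provides Assumption 2.2 for both methods.

**Lemma 3.1.** *In Algorithm 2.1, let $f$ be bounded below, and let $\rho:(0,\infty)\to(0,\infty)$ be nondecreasing. If $f(x_k)-f(x_{k+1})\ge\rho(\alpha_k)$ whenever the quality condition holds, then $\alpha_k\to0$.*

**Proof.** Fix $t>0$. Since $\{f(x_k)\}$ converges, $f(x_k)-f(x_{k+1})<\rho(t)$ for all large $k$. For these $k$, the inequality $\alpha_k\ge t$ forces $\alpha_{k+1}=\theta\alpha_k$, whereas $\alpha_k<t$ gives $\alpha_{k+1}<\gamma t$. Thus the step size falls below $t$ at some large index and stays below $\gamma t$ afterwards. As $t$ is arbitrary, $\alpha_k\to0$. □

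### 3.1 Trust region

Fix $\eta_1\in(0,1)$, $\mu\in(0,1]$, and positive constants $\eta_2$, $B_{\max}$, $\kappa_{\rm ef}$, and $\kappa_{\rm eg}$. The model is

$$m_k(s)=f(x_k)+g_k^{\mathsf T}s+\tfrac12 s^{\mathsf T}B_ks, \qquad \|B_k\|\le B_{\max}.$$

The step satisfies $\|s_k\|\le\alpha_k$ and

$$p_k \;:=\; m_k(0)-m_k(s_k)\;\ge\;\frac{\mu}{2}\|g_k\|\min\left\{\frac{\|g_k\|}{\|B_k\|},\,\alpha_k\right\}, \tag{3.1}$$

where the quotient is read as $\infty$ if $B_k=0$. The sufficient decrease condition is $f(x_k)-f(x_k+s_k)\ge\eta_1p_k$. The quality condition requires this inequality together with $\|g_k\|\ge\eta_2\alpha_k$. We set $y_k=1$ exactly when $m_k$ is fully linear, that is, when

$$|m_k(s)-f(x_k+s)|\le\kappa_{\rm ef}\alpha_k^2 \quad\text{and}\quad \|\nabla m_k(s)-\nabla f(x_k+s)\|\le\kappa_{\rm eg}\alpha_k$$

for all $s$ with $\|s\|\le\alpha_k$.

**Corollary 3.1** ([7, Theorem 3.3])**.** *For this method, Assumption 2.3 and $H=\infty$ imply $\liminf_k\|\nabla f(x_k)\|=0$.*

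**Proof.** By (3.1), the quality condition ensures a decrease of at least $\frac12\mu\eta_1\eta_2\min\{\eta_2/B_{\max},1\}\alpha_k^2$. Lemma 3.1 then gives Assumption 2.2. For $\varepsilon>0$, take

$$\bar\alpha\;=\;\varepsilon\Big/\max\left\{2\kappa_{\rm eg},\,2B_{\max},\,2\eta_2,\,\frac{4\kappa_{\rm ef}}{\mu(1-\eta_1)}\right\}.$$

Let $y_k=1$, $\|\nabla f(x_k)\|\ge\varepsilon$, and $\alpha_k\le\bar\alpha$. Then

$$\|g_k\|\;\ge\;\tfrac12\|\nabla f(x_k)\|\;\ge\;\max\{B_{\max},\eta_2\}\,\alpha_k,$$

and (3.1) yields

$$p_k\;\ge\;\frac{\mu}{4}\|\nabla f(x_k)\|\alpha_k\;\ge\;\frac{\kappa_{\rm ef}\alpha_k^2}{1-\eta_1}.$$

Consequently, $f(x_k)-f(x_k+s_k)\ge p_k-\kappa_{\rm ef}\alpha_k^2\ge\eta_1p_k$. Assumption 2.1 thus holds with $\zeta=\mu\eta_1/4$, and Theorem 2.1 applies. □

### 3.2 Direct search with complete polling

Fix $\kappa>0$ and a nondecreasing $\rho:(0,\infty)\to(0,\infty)$ with $\rho(\alpha)=o(\alpha)$ as $\alpha\to0^+$. Iteration $k$ uses a finite nonempty set $\mathcal D_k$ of unit vectors and takes $s_k=\alpha_kd_k$, where $d_k$ minimizes $f(x_k+\alpha_kd)$ over $d\in\mathcal D_k$. Both conditions in Algorithm 2.1 read $f(x_k)-f(x_k+s_k)>\rho(\alpha_k)$. We set $y_k=1$ exactly when some $d\in\mathcal D_k$ satisfies $-d^{\mathsf T}\nabla f(x_k)\ge\kappa\|\nabla f(x_k)\|$.

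**Corollary 3.2** ([7, Theorem 4.3])**.** *For this method, Assumption 2.3 and $H=\infty$ imply $\liminf_k\|\nabla f(x_k)\|=0$.*

**Proof.** Lemma 3.1 gives Assumption 2.2. For $\varepsilon>0$, choose $\bar\alpha\in(0,\kappa\varepsilon/L]$ such that $\rho(\alpha)<\kappa\varepsilon\alpha/2$ on $(0,\bar\alpha]$. Let $y_k=1$, $\|\nabla f(x_k)\|\ge\varepsilon$, and $\alpha_k\le\bar\alpha$. The choice of $d_k$ and the Lipschitz continuity of $\nabla f$ give

$$f(x_k)-f(x_k+s_k)\;\ge\;\kappa\|\nabla f(x_k)\|\alpha_k-\frac L2\alpha_k^2\;\ge\;\frac\kappa2\|\nabla f(x_k)\|\alpha_k\;>\;\rho(\alpha_k).$$

Assumption 2.1 thus holds with $\zeta=\kappa/2$, and Theorem 2.1 applies. □

## 4 Relation to earlier arguments

The proof in [7] has four parts.

1. It bounds $\alpha_k$ from below by a product of update factors [7, (2.2)].
2. It uses $H=\infty$ to obtain infinitely many good iterations and splits the indices into good and bad ones.
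3. It estimates each run of bad terms by a geometric series and adds these estimates [7, (2.3)].
4. It sums the decreases of $f$ over the good iterations and inserts the two bounds [7, (2.4)].

The proof in Section 2 retains only a telescoping sum. Dividing the optimality gap by $\alpha_k$ makes the first part unnecessary, since an expansion on a bad iteration can only lower $r_{k+1}$. Adding $c$ makes the second and third parts unnecessary, since the potential then drops on bad iterations too.

Controlling a sum over all iterations by a sum over the successful ones, as in the third part, has a long history. See Powell [10], whose lemma is restated in [11, Lemma 3.3], and the analysis of Gratton et al. [4, Section 4]. The products $h_k$ also appear in [6], where they bound the step sizes from above in a non-convergence analysis for convex objectives.

Inequality (2.2) is the hypothesis of Kummer's test [9, 12] with multipliers $r_k+c$, and the final summation is the usual proof of that test. The potential can also be written as

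$$h_k(r_k+c)\;=\;\frac{h_k}{\alpha_k}\,\big[f(x_k)-\inf f+c\,\alpha_k\big].$$

The bracket is a Lyapunov function of the kind used in [1, 2], where the step size enters squared. The bracket alone need not decrease here, because a bad iteration may expand the step size while barely reducing $f$. The weight $h_k/\alpha_k$ compensates for such expansions.

**Remark 4.1.** The monotonicity in (2.1) is not an added hypothesis. It is used in [7] to bound the total decrease over good iterations, and the theorem would be false if uphill steps were accepted. To see this, take $f(x)=x^2/2$ on $\mathbb R$, $x_0=1$, $\gamma=1$, and $\theta=\alpha_0=1/2$. If $k\in\{1,2,4,8,\ldots\}$, set $y_k=0$, $x_{k+1}=1$, and $\alpha_{k+1}=\alpha_k/2$. Otherwise, set $y_k=1$, $x_{k+1}=x_k-\alpha_k$, and $\alpha_{k+1}=\alpha_k$. Then $h_k=2\alpha_k=2^{-j-1}$ for $2^j<k\le2^{j+1}$ and $j\ge0$, so $\alpha_k\to0$ and $H=\infty$. Moreover, $x_k\ge1/2\ge\alpha_k$ for all $k$. Hence Assumption 2.1 holds with $\zeta=1/2$, yet the gradients stay away from zero.

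## 5 Conclusion

We proved the series condition of Huang and Zhang under its original assumptions by telescoping the single inequality (2.2). The argument measures the optimality gap in units of the step size. If the gradients stayed away from zero, this ratio, shifted by a constant, would certify the convergence of $H$ through Kummer's test.
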